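# Large deviations of the integrated square error of kernel density estimators with data-dependent bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the integrated square error of the Gaussian kernel estimator of a bounded density $f$ on $\mathbb R^d$ with square integrable second derivatives. For $d\neq4$ we prove large deviation principles, at the scale of the optimal mean error, for three bandwidths: the asymptotically optimal one, a plug-in bandwidth with an oversmoothing deterministic pilot, and least squares cross-validation. The speed is of order $n^{d/(d+4)}$ for $d\le3$ and $\sqrt n\log n$ for $d\ge5$. The first two bandwidths have the same rate function. Cross-validation has a heavier upper tail at all high levels if $d=1$, and at every level above the mean if $d\ge5$, where its rate function is explicit, bounded and free of $f$. If $d\le3$ and $\int(\Delta f)^2/f<\infty$, it also makes very small errors exponentially more likely.

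*MSC:* 62G07; 60F10

*Keywords:* Kernel estimators; Integrated square error; Cross-validation; Large deviations

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, consider the kernel estimator and its integrated square error,
$$f_{n,h}(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \mathrm{ISE}(h)=\int\{f_{n,h}(x)-f(x)\}^2dx,$$
where $K_h=h^{-d}K(\cdot/h)$. Write $I_n=\mathrm{ISE}(h_n)$ for the asymptotically optimal deterministic bandwidth $h_n$, and $J_n=\mathrm{ISE}(A_n)$ for a bandwidth $A_n$ computed from the data.

Hall (1984) proved a central limit theorem for $I_n$. Tenreiro (2001) showed that $J_n$ obeys the same theorem when $A_n/h_n\to1$ fast enough, and concluded that the integrated square error cannot tell such selectors apart. The results of Hall and Marron (1987) lead to the same conclusion for least squares cross-validation.

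These statements concern typical samples. They do not say whether a selector is more likely than $h_n$ to double the error, or to halve it. We therefore ask whether the selectors remain indistinguishable in their large deviations.

We take the Gaussian kernel and a bounded density with square integrable second derivatives, and obtain the speed and the rate function of $nh_n^dJ_n$ in every dimension except four. For $d\le3$ the rate is that of a change in the spectrum of the sampling noise. For $d\ge5$ it is that of a single cluster of about $\sqrt n$ observations. In both ranges, plug-in with an oversmoothing deterministic pilot remains indistinguishable from $h_n$. Cross-validation has a different rate function if $d=1$, if $d\ge5$, and, under an integrability condition, if $d=2,3$.

To our knowledge no such principle was available, even for $I_n$. For deterministic bandwidths, Giné and Mason (2004) obtained the moderate deviations needed for a law of the iterated logarithm, and Louani (2000) treated deviations of fixed size of the $L_1$ error. For selection from a finite family, Lerasle et al. (2016) proved an oracle inequality with a remainder of order $x^2/n$ and a failure probability proportional to $e^{-x}$. At our scale this gives an exponent of order $n^{d/(2d+8)}$, which is of smaller order than the true speed.

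Several ideas are borrowed. The rate function for $d\le3$ has the form known for Gaussian quadratic forms (Bercu et al., 1997; Gamboa et al., 1999; Zani, 2002). Deviations caused by one crowded cell occur for chi-square statistics (Quine and Robinson, 1985) and random geometric graphs (Chatterjee and Harel, 2020), and we separate crowded from ordinary cells as in the latter paper. The constant $\beta$ below is the threshold for ties in cross-validation given by Silverman (1986, Section 3.4.3).

Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs.

## 2. Notation and assumptions

Throughout, $K$ is the standard normal density on $\mathbb R^d$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R^d)$.

*Assumption on $f$* (F). The density $f$ is bounded and its weak derivatives up to order two are square integrable.

For $d\le3$ this implies that $f$ is continuous and vanishes at infinity. For $r\ge0$ put
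$$\kappa(r)=e^{-r^2/2},\qquad\gamma=2\kappa-\kappa^2 .$$
Let $\ell$ be the image of $(2\pi)^{-d}du$ under $u\mapsto|u|$. With $R=(4\pi)^{-d/2}$ and $\beta=1/(2^{1+d/2}-1)$ we have
$$\int\kappa^2d\ell=R,\qquad\int\gamma\,d\ell=2K(0)-R=R/\beta .$$
Set
$$h_n=\Big(\frac{dR}{n\|\Delta f\|^2}\Big)^{1/(d+4)},\quad m_n=nh_n^d,\quad b=\frac{\sqrt{dR}}2\frac{\Delta f}{\|\Delta f\|},\quad x_0=\frac{(d+4)R}4 .$$
Then $m_nEI_n\to x_0$.

The plug-in bandwidth is
$$A_n^{PI}=\Big(\frac{dR}{n\|\Delta f_{n,g_n}\|^2}\Big)^{1/(d+4)},$$
where $g_n$ is deterministic, $g_n\to0$ and $g_n/h_n\to\infty$. The cross-validation bandwidth $A_n^{CV}$ is any measurable minimizer over $h>0$ of
$$\mathrm{CV}(h)=\|f_{n,h}\|^2-\frac2{n^2}\sum_{i\ne j}K_h(X_i-X_j)$$
(cf. Silverman, 1986). A minimizer exists almost surely for $n\geq2$, because $\mathrm{CV}$ tends to $+\infty$ at zero and to $0$ from below at infinity. The corresponding errors are $J_n^{PI}$ and $J_n^{CV}$.

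Let $\mathcal M$ be the set of nonnegative measures $\mu$ on $[0,\infty)$ such that
$$T(s;\mu)=\int\kappa^2(sr)\,\mu(dr)<\infty\quad\text{for all }s>0,$$
with the topology of pointwise convergence of $T$. By the continuity theorem for Laplace transforms, this is the metrizable topology of weak convergence of all the measures $\kappa(s\,\cdot)\mu$. The sets $\{T(1/j;\mu)\le C_j,\ j\ge1\}$ are compact. For $\mu\in\mathcal M$ and $y\in\mathbb R$ define the jointly continuous functions
$$\mathcal E(s;\mu,y)=\frac{dR}4s^4+2s^2y+T(s;\mu),\qquad \mathcal C(s;\mu)=\frac{dR}4s^4+2K(0)s^{-d}-\int\gamma(sr)\,\mu(dr).$$

Let $\phi$ and $\phi_n$ be the true and empirical characteristic functions. We denote by $\mu_n$ the image under $u\mapsto|u|$ of
$$n\,|\phi_n(u/h_n)-\phi(u/h_n)|^2(2\pi)^{-d}du,$$
and we put $T_n(s)=T(s;\mu_n)$ and $Y_n=m_n^{1/2}\langle f_{n,h_n}-Ef_{n,h_n},b\rangle$.

Large deviation principles (LDP) and exponential tightness are understood as in Dembo and Zeitouni (1998), always with the speed
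$$v_n=h_n^{-d}\quad(d\le3),\qquad v_n=\frac{d-4}{2(d+4)}\sqrt n\log n\quad(d\ge5).$$

## 3. Large deviation behaviour of $J_n$

We begin with an expansion that holds for every sample.

**Lemma 1.** *Assume (F) and let $S\ge1$. There is a deterministic sequence $\varepsilon_n\to0$ such that, for $0<s\le S$, both*
$$|m_n\mathrm{ISE}(sh_n)-\mathcal E(s;\mu_n,Y_n)|$$
*and*
$$|m_n\{\mathrm{CV}(sh_n)-\mathrm{CV}(h_n)\}-\{\mathcal C(s;\mu_n)-\mathcal C(1;\mu_n)\}|$$
*are at most $\varepsilon_n\{1+T_n(s\wedge1)\}$.*

The problem is thus reduced to the pair $(\mu_n,Y_n)$. Put $\theta_f=1/(2\|f\|_\infty)$ and
$$\Psi(\theta)=-\frac12\int\log\{1-2\theta f(x)\}dx\quad(\theta<\theta_f),\qquad\Phi(V)=\sup_{\theta<\theta_f}\{\theta V-\Psi(\theta)\}.$$
If $\mu=V\ell+\mu^\perp$ is the Lebesgue decomposition of $\mu$, let
$$H(\mu)=\int\Phi(V)\,d\ell+\theta_f\,\mu^\perp([0,\infty)).$$
Let $\mathcal G$ be the set of functions $g$ with $\int g^2/f<\infty$ and $\int g=0$, where $0/0=0$. Define
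$$\mathcal H(\mu,y)=\inf\Big\{H(\mu')+\frac12\int\frac{g^2}f:\ \mu'\in\mathcal M,\ g\in\mathcal G,\ \mu=\mu'+\|g\|^2\delta_0,\ y=\langle g,b\rangle\Big\}.\tag{1}$$
For such a decomposition, $\mathcal E(s;\mu,y)=T(s;\mu')+\|g+s^2b\|^2$, while $\mathcal C(\cdot;\mu)$ and $\mathcal C(\cdot;\mu')$ differ by a constant.

**Theorem 1.** *Assume (F) and $d\le3$. Then $m_nI_n$ and $m_nJ_n^{PI}$ satisfy the LDP with the good rate function*
$$\mathcal I(x)=\inf\{\mathcal H(\mu,y):\mathcal E(1;\mu,y)=x\}=\sup_{\theta<\theta_f}\{\theta x-\Omega(\theta)\},$$
*where*
$$\Omega(\theta)=\int\Psi(\theta\kappa^2)\,d\ell+\sup_{g\in\mathcal G}\Big\{\theta\|g+b\|^2-\frac12\int\frac{g^2}f\Big\}.$$
*The sequence $m_nJ_n^{CV}$ satisfies the LDP with the good rate function*
$$\mathcal J(x)=\inf\{\mathcal H(\mu,y):\ \mathcal E(s;\mu,y)=x\text{ for some global minimizer }s\text{ of }\mathcal C(\cdot;\mu)\}.$$

The function $\Omega$ is analytic near $0$, with $\Omega'(0)=x_0$ and
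$$\Omega''(0)=2\int f^2\int\kappa^4d\ell+4\operatorname{Var}b(X_1).$$
The last quantity is the variance in Hall's central limit theorem for $v_n^{1/2}m_nI_n$. Note also that $\mathcal I(x)/x\to\theta_f$ as $x\to\infty$.

To compare tails, let $\bar{\mathcal J}(x)$ be the infimum of $\mathcal J$ over $(x,\infty)$ if $x>x_0$, and over $[0,x)$ if $x<x_0$.

**Theorem 2.** *Assume (F) and $d\le3$.*

*(a) As $x\to x_0$, $\bar{\mathcal J}(x)=\mathcal I(x)+O(|x-x_0|^3)$.*

*(b) If $\int(\Delta f)^2/f<\infty$, then $\limsup_{x\downarrow0}\bar{\mathcal J}(x)/\mathcal I(x)\le2^{-d(d+2)/(2d+8)}$.*

*(c) If $d=1$, then $\limsup_{x\to\infty}\bar{\mathcal J}(x)/\mathcal I(x)<1$.*

Part (a) is what remains of the common central limit theorem: the two rates have the same curvature at $x_0$. Parts (b) and (c) show that the agreement ends further out. For a univariate normal density, for example, both very large and very small errors are more likely under cross-validation than under $h_n$, by a factor of at least $\exp(cn^{1/5})$. The proofs show why. Cross-validation reads excess noise as signal and undersmooths it, and it smooths more when the noise is unusually weak.

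In high dimension the rate functions no longer involve $f$. For $0\le z<\sqrt\beta$ put
$$\sigma(z)=(1-z^2/\beta)^{1/(d+4)},\qquad\Xi(z)=R\Big\{\frac d4\sigma(z)^4+(1+z^2)\sigma(z)^{-d}\Big\}.$$
The expression in braces decreases in $\sigma\in(0,1]$. Hence $\Xi$ increases continuously from $x_0$ to $\infty$, and $\Xi(z)>x_0+Rz^2$ for $z>0$.

**Theorem 3.** *Assume (F) and $d\ge5$. Then $m_nI_n$ and $m_nJ_n^{PI}$ satisfy the LDP with rate function $\mathcal I$, and $m_nJ_n^{CV}$ satisfies the LDP with rate function $\mathcal J$, where*
$$\mathcal I(x)=\sqrt{(x-x_0)/R},\qquad\mathcal J(x)=\Xi^{-1}(x)\qquad(x\ge x_0),$$
*and both are infinite for $x<x_0$. In particular, $\mathcal J(x)<\min\{\mathcal I(x),\sqrt\beta\}$ for all $x>x_0$.*

Thus, for $d\ge5$, cross-validation exceeds any fixed multiple of the optimal mean error with probability at least $\exp(-\sqrt\beta\,v_n)$ for large $n$. For $d=4$ the two mechanisms have costs of the same order, and we do not treat that case.

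## 4. Proofs

We write $h,m,v$ for $h_n,m_n,v_n$, and put $\hat s=A_n^{CV}/h$ and $\nu=\sum_i\delta_{X_i}-nf\,dx$. A sequence of events is *rare* if $v^{-1}\log P\to-\infty$. A sequence $Z_n$ is *negligible* if $\{|Z_n|>\varepsilon\}$ is rare for each $\varepsilon>0$. The positive constants $c,C$ may change from line to line.

**Proof of Lemma 1.** The product $m^{1/2}h^2$ is constant. By Plancherel's formula and dominated convergence, $m^{1/2}(K_{sh}*f-f)\to s^2b$ in $L_2$, uniformly in $s\le S$. The function $e_s=m^{1/2}(f_{n,sh}-K_{sh}*f)$ has $\|e_s\|^2=T_n(s)$. For $s\le S$,
$$|\kappa(sr)-\kappa(r)|\le\kappa((s\wedge1)r)\{1-\kappa(Sr)\},$$
$$|\gamma(sr)-\gamma(r)|\le2\kappa((s\wedge1)r)\{1-\kappa(Sr)\}^2 .$$
The first inequality gives $|\langle e_s-e_1,b\rangle|\le o(1)T_n(s\wedge1)^{1/2}$. The bound for ISE follows on expanding $\|e_s+s^2b+o(1)\|^2$.

Next,
$$\mathrm{CV}(sh)=\frac{2K(0)}{ms^d}-(2\pi)^{-d}\int\gamma(sh|u|)|\phi_n(u)|^2du.\tag{2}$$
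Insert $\phi_n=\phi+(\phi_n-\phi)$. Since $1-\gamma=(1-\kappa)^2$, the two squared terms and the first term of (2) produce $\mathcal C(s;\mu_n)-\mathcal C(1;\mu_n)+o(1)$. By the second inequality, the cross term contributes at most
$$CT_n(s\wedge1)^{1/2}h^{-2}\big\|\{1-\kappa(Sh|\cdot|)\}^2\phi\big\|=o(1)T_n(s\wedge1)^{1/2}.\qquad\square$$

**Proposition 1.** *Suppose that $T_n(a)$ is exponentially tight for every $a>0$. Then $m(J_n^{PI}-I_n)$ is negligible, and $\{\hat s>S_0\}$ is rare for some constant $S_0$.*

**Proof.** For large $n$ we have $r^4\kappa^2(g_nr)\le Cg_n^{-4}\kappa^2(hr)$. Therefore
$$\|\Delta f_{n,g_n}-K_{g_n}*\Delta f\|^2\le C(h/g_n)^4T_n(1),$$
so $A_n^{PI}/h-1$ is negligible. The first claim follows from Lemma 1, because $|Y_n|\le\|b\|T_n(1)^{1/2}$ and $|T_n(s)-T_n(1)|\le C|s-1|T_n(1/2)$ near $s=1$.

The integral in (2) decreases in $s$. Hence Lemma 1, applied at $S_0$, gives for all $s\ge S_0$
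$$m\{\mathrm{CV}(sh)-\mathrm{CV}(h)\}\ge dR(S_0^4-1)/4-2K(0)-\varepsilon_n\{1+T_n(1)\}.$$
For large $S_0$ this is positive outside a rare event. $\square$

We next collect some facts about small bandwidths. Call $\lambda$ a *test function* if $\lambda(|u|)$ is a real Schwartz function on $\mathbb R^d$, and let $\Lambda$ be its inverse Fourier transform, so that $\Lambda(0)=\int\lambda\,d\ell$. Put
$$[\xi,\xi']=\iint\Lambda\Big(\frac{x-y}{sh}\Big)\xi(dx)\xi'(dy),$$
$$D_\lambda(s)=s^d\int\lambda(sr)\mu_n(dr)-\int\lambda\,d\ell=\frac{[\nu,\nu]}n-\Lambda(0).$$
Then $T_n(s)=s^{-d}\{R+D_{\kappa^2}(s)\}$ and $\mathcal C(s;\mu_n)=dRs^4/4+s^{-d}\{R-D_\gamma(s)\}$. Since $\mathcal C(1;\mu_n)\le dR/4+2K(0)$, Lemma 1 shows that, for $\delta>0$, $a\le a(\delta)$ and large $n$,
$$D_\gamma\le R-\delta\ \text{ and }\ D_{\kappa^2}\le1/\delta\ \text{ on }(0,a]\quad\Longrightarrow\quad\hat s>a.\tag{3}$$

Define $s_n$ by $(s_nh)^d=n^{-2}$. For $s\le s_n$,
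$$D_\lambda(s)=n^{-1}\sum_{i\ne j}\Lambda\big((X_i-X_j)/(sh)\big)+O(1/n).$$
The function $K*K$ is radially decreasing and dominates $\beta(2K-K*K)$. Thus
$$\max\{D_{\kappa^2}(s),\beta D_\gamma(s)\}\le D_{\kappa^2}(s_n)+O(1/n)\qquad(s\le s_n).\tag{4}$$

Finally, $|D_\lambda(s)-D_\lambda(s')|\le Cn|\log(s/s')|$. Bounds on $D_\lambda(s)$ therefore extend to all $s\in[s_n,S]$ by a union bound over $O(n^2\log n)$ points, which costs nothing at speed $v$.

**Proposition 2.** *If $d\le3$, then $(\mu_n,Y_n)$ satisfies the LDP in $\mathcal M\times\mathbb R$ with the good convex rate function $\mathcal H$.*

**Proof.** *Step 1: Gaussian approximation.* Let $W$ be a white noise on $\mathbb R^d$, and let $\Pi$ be the orthogonal projection of $L_2$ onto $\{\sqrt f\}^\perp$. The process $G(\psi)=W(\Pi(\psi\sqrt f))$ has the covariance of $\nu/\sqrt n$. Define $(\tilde\mu_n,\tilde Y_n)$ by putting $G$ in place of $\nu/\sqrt n$.

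Let $\|\xi\|_a=h^{d/2}\|K_{ah}*\xi\|$, so that $T_n(a)=\|\nu\|_a^2/n$. We construct a coupling in which $\|\nu/\sqrt n-G\|_a$ is negligible for every $a$. The two pairs are then exponentially equivalent.

We use Talagrand's inequality (see Bousquet, 2002) in the following form. Let $\xi_i$ be i.i.d. vectors in a Hilbert space, with $\|\xi_i\|\le C$ and $E\langle\xi_1,w\rangle^2\le\varsigma^2\|w\|^2$ for all $w$. With probability at least $1-e^{-x}$,
$$\Big\|\sum_{i\le j}(\xi_i-E\xi_i)\Big\|\le C'\big\{(jE\|\xi_1\|^2)^{1/2}+(j\varsigma^2x)^{1/2}+x\big\}.\tag{5}$$
For Gaussian vectors, (5) holds without the boundedness assumption and without the last term. We take $x=Lv$ with $L$ arbitrary. This is $o(\sqrt n)$ because $d\le3$.

Let $n'$ be an independent Poisson variable with mean $n$, and put $\nu'=\sum_{i\le n'}\delta_{X_i}-n'f\,dx$. The event $|n'-n|>n/\log n$ is rare. For $\xi_i=\delta_{X_i}$ and the norm $\|\cdot\|_a$ we have $\varsigma^2=O(1/v)$. So $\|\nu-\nu'\|_a/\sqrt n$ is negligible by (5).

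Divide a centred cube of side about $\log n$ into $q\asymp v\log^{2d}n$ cells of side $h/\log n$. Let $\pi$ move the mass of each cell to its centre and delete the mass outside the cube. The function $|K_{ah}*(\delta_x-\pi\delta_x)|$ is bounded by $CK_{2ah}(\cdot-x)$, with an additional factor $1/\log n$ when $x$ is in the cube. Outside the cube, both the mass and the supremum of $f$ tend to zero. Hence $\xi_i=\delta_{X_i}-\pi\delta_{X_i}$ has $E\|\xi_1\|_a^2=o(1)$ and $\varsigma^2=o(1/v)$. By (5), $\|\nu'-\pi\nu'\|_a/\sqrt n$ and $\|G-\pi G\|_a$ are negligible.

The counts in the $q$ cells and in the exterior are independent Poisson variables with means at most $n$. By Komlós et al. (1975), each can be coupled with a normal variable of the same mean and variance so that the difference $\Delta_j$ satisfies $Ee^{c|\Delta_j|}\le n^C$. Do this independently, and choose $W$ so that the centred normal variables are the integrals of $\sqrt{nf}\,dW$ over the corresponding sets. Then
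$$\|\pi\nu'-\sqrt n\,\pi G\|_a\le C\sum_j|\Delta_j|\le C'q\log n=o(\sqrt n)$$
outside an event of probability $e^{-q}$, which is rare.

*Step 2: exponential moments.* Let $\lambda$ be a test function with $\sup\lambda<\theta_f$. Then $v\int\lambda\,d\tilde\mu_n=\langle W,B_\lambda W\rangle$, where
$$B_\lambda\zeta=\Pi\big\{\sqrt f\;\Lambda_h*(\sqrt f\,\Pi\zeta)\big\}.$$
This operator has trace norm at most $v\int|\lambda|d\ell$, and its spectrum lies in a fixed compact subset of $(-\infty,1/2)$.

Removing $\Pi$ changes $\operatorname{tr}B_\lambda^j$ by $O(1)$. Writing the remaining trace as a $j$-fold integral and rescaling the differences by $h$ gives $v^{-1}\operatorname{tr}B_\lambda^j\to\int f^j\int\lambda^jd\ell$. By polynomial approximation,
$$v^{-1}\operatorname{tr}F(B_\lambda)\to\iint F(f(x)\lambda(r))\,dx\,\ell(dr)\tag{6}$$
whenever $F(t)/t$ is continuous on $(-\infty,1/2)$.

Moreover, $\tilde Y_n=v^{-1/2}W(b_n)$, where $b_n\to\Pi(b\sqrt f)$ in $L_2$. The operators $B_\lambda$ converge strongly to $\lambda(0)\Pi f\Pi$, so the inverses $(1-2B_\lambda)^{-1}$ converge strongly too. The identity
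$$Ee^{\langle W,BW\rangle+W(\zeta)}=\det(1-2B)^{-1/2}\exp\{\tfrac12\langle\zeta,(1-2B)^{-1}\zeta\rangle\}$$
now yields
$$v^{-1}\log E\exp\Big\{v\int\lambda\,d\tilde\mu_n+vt\tilde Y_n\Big\}\to\int\Psi(\lambda)\,d\ell+\chi(\lambda(0),t),\tag{7}$$
where
$$\chi(\theta,t)=\sup_{g\in\mathcal G}\Big\{\theta\|g\|^2+t\langle g,b\rangle-\frac12\int\frac{g^2}f\Big\}.$$

*Step 3: upper bound.* Small multiples of $\kappa^2(a\,\cdot)$ in (7) give exponential tightness. Chebyshev's inequality and a covering of compact sets then give the upper bound. Its rate is the Legendre transform of the right side of (7), taken over $t$ and compactly supported test functions with $\sup\lambda<\theta_f$.

By bounded convergence with respect to $\ell+\mu+\delta_0$, this supremum may be extended to bounded Borel functions with compact support and $\sup\lambda<\theta_f$. Pointwise optimization gives
$$H(\mu|_{(0,\infty)})+\sup_{\theta<\theta_f,\,t}\{\theta\mu\{0\}+ty-\chi(\theta,t)\}.\tag{8}$$
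Consider the function
$$p(w,y)=\inf\Big\{\theta_f(w-\|g\|^2)+\frac12\int\frac{g^2}f:\ g\in\mathcal G,\ \|g\|^2\le w,\ \langle g,b\rangle=y\Big\}.$$
It is convex because $2\theta_ff\le1$. It is lower semicontinuous by weak compactness in $L_2(dx/f)$. Its conjugate is $\chi(\theta,t)$ for $\theta\le\theta_f$ and $+\infty$ otherwise. Since $\chi$ is nondecreasing in $\theta$, the Fenchel–Moreau theorem identifies the supremum in (8) with $p(\mu\{0\},y)$. So (8) equals $\mathcal H(\mu,y)$, which is therefore convex and lower semicontinuous.

*Step 4: lower bound.* Take $\mu'$ and $g$ as in (1). Suppose first that
$$\mu'=\Psi'(\lambda)\ell+\sum_{j\le k}w_j\delta_{r_j},\tag{9}$$
where $\lambda$ is a compactly supported test function with $\sup\lambda<\theta_f$ and the $r_j>0$ are distinct. Choose $\omega\in L_2$ with $\int f\omega^2=1$ and $\|\omega\|^2\le2\theta_f+\varepsilon$. Put
$$\zeta_n(x)=\frac{g(x)}{\sqrt{f(x)}}+\omega(x)\sum_j\sqrt{2w_j}\cos(r_jx_1/h).$$
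Let $Q_n$ be the law of $W'+\sqrt v\,\zeta_n$, where $W'$ is centred Gaussian with covariance $(1-2B_\lambda)^{-1}$. Its entropy relative to the law of $W$ is
$$\operatorname{tr}\{B_\lambda(1-2B_\lambda)^{-1}+\tfrac12\log(1-2B_\lambda)\}+\tfrac v2\|\zeta_n\|^2.$$
By (6) and the Riemann–Lebesgue lemma, this is at most $v\{H(\mu')+\frac12\int g^2/f+C\varepsilon+o(1)\}$.

Let $\psi=\kappa^2(a\,\cdot)$. Applying (7) to $\lambda+t\psi$ for small $t$ shows that $v^{-1}\langle W',B_\psi W'\rangle\to\int\psi\Psi'(\lambda)d\ell$ in probability. The cross term $v^{-1/2}W'(B_\psi\zeta_n)$ has variance $O(1/v)$, and
$$\langle\zeta_n,B_\psi\zeta_n\rangle\to\psi(0)\|g\|^2+\sum_jw_j\psi(r_j).$$
Similarly, $\tilde Y_n\to\langle g,b\rangle$ under $Q_n$. Thus $(\tilde\mu_n,\tilde Y_n)\to(\mu,y)$ in $Q_n$-probability, and the entropy inequality gives the lower bound.

Now let $\mu'=V\ell+\mu^\perp$ be arbitrary with $H(\mu')<\infty$. On $[0,k]$ let $V_k$ be $V$ truncated to the interval $[\Psi'(-k),\Psi'(\theta_f-1/k)]$, and put $V_k=1$ elsewhere. On $[0,k]$,
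$$\Phi(V)\ge\Phi(V_k)+(\theta_f-1/k)(V-V_k)^+ .$$
Approximate $(\Psi')^{-1}(V_k)$ boundedly by test functions. Approximate the finite measure $(V-V_k)^+1_{[0,k]}\ell+\mu^\perp$ by finitely many atoms. As $\Psi'(-k)\to0$, this gives measures of the form (9) that converge to $\mu'$, with $\limsup H\le H(\mu')$. The lower bound follows. Together with exponential tightness, it implies that $\mathcal H$ is good. $\square$

We record some consequences of the definitions. We have $H(\mu)\le\mathcal H(\mu,y)$ and $y^2\le C\mathcal H(\mu,y)$. Young's inequality and $\Psi(\theta)=\theta+O(\theta^2)$ give, for a test function $\lambda$, small $\theta>0$ and all $s>0$,
$$\Big|\int\lambda(sr)\mu(dr)-s^{-d}\int\lambda\,d\ell\Big|\le H(\mu)/\theta+C\theta s^{-d}.\tag{10}$$
In particular, $\mathcal C(s;\mu)\ge dRs^4/4+Rs^{-d}/2-CH(\mu)$. So when $H(\mu)$ is bounded, minimizers of $\mathcal C(\cdot;\mu)$ exist and stay in a compact subset of $(0,\infty)$.

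**Proof of Theorem 1.** The LDP for $mI_n$ and $mJ_n^{PI}$ follows from Lemma 1, Propositions 1 and 2, and contraction. The function $\mathcal I$ is convex, since $\mathcal E$ is affine in $(\mu,y)$. By (1), its conjugate is $\Omega$ for $\theta<\theta_f$ and $+\infty$ for $\theta>\theta_f$. This conjugate is nondecreasing, so the second formula for $\mathcal I$ follows by duality.

We turn to cross-validation. By the remark after (10), the level sets of $\mathcal J$ are continuous images of compact sets, so $\mathcal J$ is good.

*Localization.* Let $k$ be a bounded symmetric degenerate kernel. The inequality of Giné et al. (2000), in the form of Lerasle et al. (2016, Proposition 2.2), states that with probability at least $1-Ce^{-x}$,
$$\Big|\sum_{i\ne j}k(X_i,X_j)\Big|\le C(k_1x^{1/2}+k_2x+k_3x^{3/2}+k_4x^2).$$
Here $k_1^2=n^2Ek^2(X_1,X_2)$, $k_2/n$ is the operator norm of $k$ on $L_2(f\,dx)$, $k_3^2=n\sup_yEk^2(y,X_1)$ and $k_4=\|k\|_\infty$.

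Take for $k$ the degenerate part of $\Lambda((x-y)/(sh))$, with $s\le a\le1$. Then $k_1^2/n$, $k_2$ and $k_3^2$ are $O(a^dm)$, and $k_4=O(1)$. The sum equals $nD_\lambda(s)+O(m)$. Since $mv=n$ and $v=o(\sqrt n)$, the choice $x=c_\delta a^{-d}v$ gives
$$P(|D_\lambda(s)|>\delta)\le C\exp(-c_\delta a^{-d}v).$$
Combine this with the union bound, (3), (4) and Proposition 1. For every $L$ there is then an $a>0$ such that, for large $n$,
$$P(\hat s\notin[a,S_0])\le e^{-Lv}.\tag{11}$$

*Upper bound.* Let $F\subset\mathbb R$ be closed. Let $F_\varepsilon$ be the closed set of pairs $(\mu,y)$ for which some $s\in[a,S_0]$ satisfies
$$\mathcal C(s;\mu)\le\min_{[\varepsilon,1/\varepsilon]}\mathcal C(\cdot;\mu)+\varepsilon,\qquad\operatorname{dist}(\mathcal E(s;\mu,y),F)\le\varepsilon .$$
By Lemma 1, $mJ_n^{CV}\in F$ implies $(\mu_n,Y_n)\in F_\varepsilon$, apart from a rare event and the event in (11). As $\varepsilon\downarrow0$, the sets $F_\varepsilon$ decrease to a set on which $\mathcal H\ge\inf_F\mathcal J$. Since $\mathcal H$ is good, $\lim_{\varepsilon\downarrow0}\inf_{F_\varepsilon}\mathcal H\ge\inf_F\mathcal J$. Now let $L\to\infty$.

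*Lower bound.* Let $\mathcal H(\mu,y)<\infty$, let $s$ minimize $\mathcal C(\cdot;\mu)$, and let $U$ be a small open interval around $s$. There may be other minimizers, and we first remove them by a perturbation.

Since $\mu((0,\infty))>0$ and $\gamma'<0$ on $(0,\infty)$, the equation $\partial_s\mathcal C=0$ gives $Rs^{d+4}<2K(0)$. Define $w>0$ by $2K(0)-wR/\beta=Rs^{d+4}$. Then $s$ is the unique minimizer of $\mathcal C(\cdot;w\ell)$.

The measure $\mu^k=(w1_{[0,k]}+1_{(k,\infty)})\ell$ has $H(\mu^k)<\infty$. As $k\to\infty$, $\mathcal C(\cdot;\mu^k)\to\mathcal C(\cdot;w\ell)$ locally uniformly. Also $\mathcal C(\cdot;\mu^k)\ge\mathcal C(\cdot;(w\vee1)\ell)$, and the latter tends to infinity at $0$ and at $\infty$. For large $k$ we thus have $\mathcal C(\cdot;\mu^k)>\mathcal C(s;\mu^k)$ outside $U$.

As $\mathcal C$ is affine in $\mu$, the same strict inequality holds for $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\mu^k$. With $y_\varepsilon=(1-\varepsilon)y$, convexity gives
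$$\mathcal H(\mu_\varepsilon,y_\varepsilon)\le\mathcal H(\mu,y)+\varepsilon H(\mu^k).$$
Take $L$ in (11) larger than this bound. If $(\mu_n,Y_n)$ lies in a small neighbourhood of $(\mu_\varepsilon,y_\varepsilon)$ and $\hat s\in[a,S_0]$, Lemma 1 forces $\hat s\in U$. For small $U$ and $\varepsilon$, $mJ_n^{CV}$ is then as close as we wish to $\mathcal E(s;\mu,y)$. Proposition 2 completes the proof. $\square$

**Proof of Theorem 2.** (a) Put $M(s)=dRs^4/4+Rs^{-d}$. Its only critical point is a nondegenerate minimum at $1$. Suppose that $\mathcal H(\mu,y)\le\varepsilon$, with $\varepsilon$ small. Apply (10) with $\theta=\sqrt\varepsilon$ to $r\gamma'(r)$ and $r(\kappa^2)'(r)$. On compact sets, both $\partial_s\mathcal C$ and $\partial_s\mathcal E$ then equal $M'+O(\sqrt\varepsilon)$. Every minimizer $s$ of $\mathcal C(\cdot;\mu)$ therefore satisfies
$$|s-1|\le C\sqrt\varepsilon,\qquad|\mathcal E(s;\mu,y)-\mathcal E(1;\mu,y)|\le C\varepsilon .$$
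Near $x_0$ the function $\mathcal I$ is smooth, with $\mathcal I(x_0)=\mathcal I'(x_0)=0$. It follows that $\bar{\mathcal J}(x)$ lies between the values of $\mathcal I$ at $x\pm C(x-x_0)^2$, which proves (a).

(b) The assumption makes $b$ integrable, and its Fourier transform vanishes at $0$. So $b\in\mathcal G$. Also $\mathcal I$ is finite on $(0,\infty)$, and $\mathcal I(x)\to\mathcal I(0)=\infty$ as $x\downarrow0$.

The function $\mathcal C(\cdot;0)$ has the unique minimizer $s^*=2^{(d+2)/(2d+8)}$. Fix $s_1\in(1,s^*)$. Let $V$ be the density of a measure attaining $\mathcal I(x)$, and put $\mu'(dr)=\{V(s_1r)\wedge1\}\ell(dr)$. Then
$$H(\mu')\le s_1^{-d}\mathcal I(x),\qquad T(s_1;\mu')\le s_1^{-d}x .$$
Since $\mu'\le\ell$, we have $\mu'\to0$ in $\mathcal M$ as $x\downarrow0$, and $\mathcal C(\cdot;\mu')\ge M$. Any minimizer $s$ of $\mathcal C(\cdot;\mu')$ thus tends to $s^*$, and eventually exceeds $s_1$. With $g=-s^2b$ in (1), the value of $\mathcal E$ is $T(s;\mu')<x$. Hence $\bar{\mathcal J}(x)\le s_1^{-d}\mathcal I(x)+O(1)$. Let $s_1\uparrow s^*$.

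(c) Here $\ell(dr)=dr/\pi$. Put $\bar\gamma(t)=\int_t^\infty\gamma$, so that $R=\beta\bar\gamma(0)/\pi$. Let $r_1=\sqrt{1.92}$ and
$$\xi=1_{[0,1/2]}\,dr+1.82\,\delta_{r_1}.$$
For $k>0$, let $\mu$ be $\ell$ plus $\beta k/\pi$ times the image of $\xi$ under $r\mapsto kr$. Since $\Phi(V)\le\theta_f(V-1)$ for $V\ge1$,
$$\mathcal H(\mu,0)\le2.32\,\theta_f\beta k/\pi .$$
Furthermore,
$$\mathcal C(t/k;\mu)=\frac R4\Big(\frac tk\Big)^4+\frac{\beta k}\pi\gamma(tr_1)\{\varrho(t)-1.82\},\qquad\varrho(t)=\frac{\bar\gamma(t/2)}{t\,\gamma(tr_1)} .$$
We have $\bar\gamma(1/2)=1.1218\ldots$ and $\gamma(r_1)=0.6191\ldots$, so $\varrho(1)<1.82$.

We claim that $\varrho$ increases on $[1,\infty)$. Indeed,
$$\frac{t\varrho'(t)}{\varrho(t)}=2t^2r_1^2\,\frac{1-\kappa(tr_1)}{2-\kappa(tr_1)}-1-q(t/2),\qquad q(u)=\frac{u\gamma(u)}{\bar\gamma(u)},$$
and the first term is at least $1.465\,t^2$. For $1\le t\le1.1$,
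$$q(t/2)\le\frac{t\,\gamma(1/2)}{2\{\bar\gamma(1/2)-0.05\}}\le0.461\,t .$$
For $t\ge1.1$ we use $q(u)\le u\kappa(u)/\int_u^\infty\kappa$. The function
$$\frac u{\kappa(u)}\int_u^\infty\kappa=\int_0^\infty e^{-w-w^2/(2u^2)}dw$$
increases, and exceeds $0.438$ at $u=1/2$. Thus $1+q(t/2)\le1+0.571\,t^2\le1.4\,t^2$. The claim follows.

Since $\gamma$ decreases and $\varrho(1)<1.82$, we obtain $\mathcal C(t/k;\mu)>\mathcal C(1/k;\mu)$ for $t>1$. So every minimizer $s$ is at most $1/k$, and
$$\mathcal E(s;\mu,0)\ge T(1/k;\mu)=\frac{\beta k}\pi\Big\{\sqrt{2\pi}-\frac{\sqrt\pi}2+\int_0^{1/2}e^{-r^2}dr+1.82\,e^{-1.92}\Big\}>2.348\,\frac{\beta k}\pi .$$
Choosing $k$ so that the right side equals $x$ gives $\bar{\mathcal J}(x)\le0.99\,\theta_fx$ for $x>x_0$, whereas $\mathcal I(x)\sim\theta_fx$. $\square$

From now on $d\ge5$. Put $\rho=(d-4)/(2d+8)$, so that $m\asymp n^{1/2-\rho}$ and $v=\rho\sqrt n\log n$.

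**Proposition 3.** *Let $z>0$.*

*(a) For every test function $\lambda\ge0$ and all $\delta,S>0$, the inequalities*
$$-\delta\le D_\lambda(s)\le z^2\int\lambda\,d\ell+\delta\qquad(s_n\le s\le S)$$
*hold outside an event of probability at most $e^{-(z-o(1))v}$.*

*(b) There are events $F_n$ of probability $e^{-(z+o(1))v}$ such that, given $F_n$, $D_\lambda(s)\to z^2\int\lambda\,d\ell$ in probability for every $s>0$ and every test function $\lambda\ge0$.*

**Proof.** (a) It suffices to treat a single $s$, with bounds uniform in $s\le S$. Replace the sample by a Poisson process of intensity $nf$. Conditioning this process to have $n$ points multiplies probabilities by $O(\sqrt n)$ at most.

Partition $\mathbb R^d$ into cubes of side $sh$, indexed by $j\in\mathbb Z^d$. Their counts $N_j$ are independent, with means $p_j\le\bar m:=\|f\|_\infty S^dm$ and $\sum_jp_j=n$. Call a cube *heavy* if $N_j>\tau:=\eta\sqrt n$, where $\eta>0$ will be small. Write $\nu=\nu_H+\nu_L$ for the restrictions to the heavy cubes and to the others.

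Multiplying $\Lambda$ by translates of a smooth cutoff gives, for $w\in\mathbb Z^d$,
$$\Lambda(x)=\int e^{it\cdot x}a_w(t)\,dt\ \text{ on }w+[-1,1]^d,\qquad\alpha:=\sum_w\int|a_w|<\infty .$$

*Heavy cubes.* Let $Z$ be the number of points in heavy cubes. For $t=\rho'\log n$ with $0<\rho'<\rho$,
$$\log Ee^{tZ}\le\sum_j\sum_{k>\tau}\frac{(e^tp_j)^k}{k!}\le ne^t\sum_{k>\tau}\Big(\frac{e^{t+1}\bar m}\tau\Big)^{k-1}\to0 .$$
Hence $P(Z>z\sqrt n)\le e^{-(z-o(1))v}$. The same computation gives $\sum_jP(N_j>\tau)\to0$.

If $Z\le z\sqrt n$, the total variation of $\nu_H$ is at most $(z+o(1))\sqrt n$. That of $\nu_L$ on any cube is at most $2\tau$. Since $\Lambda$ is positive definite,
$$0\le[\nu_H,\nu_H]\le\Lambda(0)(z^2+o(1))n,\qquad|[\nu_H,\nu_L]|\le3\alpha z\eta n .\tag{12}$$

*The other cubes.* Let $S_j(t)$ be the integral of $e^{it\cdot x/(sh)}$ against $\nu$ over cube $j$, and put $\tilde S_j=S_j1\{N_j\le\tau\}$. Then
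$$[\nu_L,\nu_L]-n\Lambda(0)=\sum_w\int a_w(t)U_w(t)\,dt,\qquad U_w=\sum_j\tilde S_{j+w}\overline{\tilde S_j}-n1\{w=0\}.$$
Let $\theta=B\log n/\sqrt n$, with $B$ fixed. We claim that, if $\eta$ is small enough given $B$,
$$\sup_{w,t}Ee^{\theta|U_w(t)|/4}\le e^{o(\sqrt n)}.\tag{13}$$

Put $\varphi(y)=y\log(1+y/\bar m)$. Bennett's inequality gives $P(|S_j|>y)\le4e^{-2c\varphi(y)}$ with an absolute constant $c$. If $p_j\le1$ and $y\ge2$, this event also requires $N_j\ge2$, which has probability at most $p_j^2$. In all cases, therefore,
$$P(|S_j|>y)\le2p_je^{-c\varphi(y)}\qquad(y\ge2).$$
The ratio $\varphi(y)/y^2$ decreases. For $y\le2\tau$, large $n$ and small $\eta$, it follows that
$$\theta y^2\le(4B\eta/\rho)\varphi(y)\le c\varphi(y)/2 .$$
Also $\varphi(\theta^{-1/2})$ exceeds a positive power of $n$. Consequently the variables
$$R_j=1\{N_j>\tau\}+e^{\theta|S_j|^2}1\{\theta^{-1/2}<|S_j|\le2\tau\}$$
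satisfy $\sum_jER_j\to0$.

Let $x_j$ be $\pm\theta$ times the real or the imaginary part of $S_{j+w}\overline{S_j}$, and define $\tilde x_j$ in the same way from $\tilde S$. Then
$$e^{\tilde x_j}\le1+x_j+x_j^2+R_j+R_{j+w}.$$
Indeed, if both $R$ terms vanish, then $\tilde x_j=x_j\in[-1,1]$. Otherwise their sum dominates the left side, and $1+x_j+x_j^2\ge0$. Moreover, $E|S_j|^4\le Cp_j\bar m$, so $\sum_jEx_j^2\le C\theta^2n\bar m=o(\sqrt n)$.

Split $\mathbb Z^d$ into two classes, in each of which the sets $\{j,j+w\}$ are disjoint. Within a class the $\tilde x_j$ are independent, so
$$E\exp\sum_j(\tilde x_j-Ex_j)\le e^{o(\sqrt n)}.$$
Since $\sum_jES_{j+w}\overline{S_j}=n1\{w=0\}$, the quantity $\theta|U_w|/4$ is at most the largest of eight such sums. This proves (13).

By Jensen's and Markov's inequalities,
$$P\big(|[\nu_L,\nu_L]-n\Lambda(0)|>\delta n/2\big)\le\exp\{-B\delta\sqrt n\log n/(8\alpha)+o(\sqrt n)\}.$$
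Choose $B$ large, then $\eta$ small, and combine this with (12).

(b) There is a cube of side $h/\log n$ whose probability is $p\asymp(h/\log n)^d$. Let $F_n$ be the event that it contains exactly $k=\lceil z\sqrt n\rceil$ observations. The binomial formula gives
$$\log P(F_n)=-k\log\{k/(np)\}+O(k)=-(z+o(1))v .$$
Given $F_n$, write $\nu=\nu_1+\nu_2+\nu_3$. Here $\nu_1$ consists of the $k$ point masses in the cube, $\nu_2$ is the conditionally centred sum of the other point masses, and $\nu_3$ is deterministic.

Clearly $[\nu_1,\nu_1]/n\to z^2\Lambda(0)$. The other observations are i.i.d. with a bounded density. So $[\nu_2,\nu_2]$ has mean $n\Lambda(0)+o(n)$ and $[\nu_1,\nu_2]$ has mean zero, and both have variance $O(nm)=o(n^2)$. Finally, $\nu_3$ has total variation $np=o(\sqrt n)$ on the cube and density $O(\sqrt n)f$ outside it, so $[\nu_3,\nu_3]=o(n)$. The Cauchy–Schwarz inequality disposes of the remaining cross terms. $\square$

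**Proof of Theorem 3.** By Proposition 3(a), each $T_n(a)$ is exponentially tight, so Proposition 1 applies. Next, $Y_n$ is negligible. Indeed, replacing $b$ by a bounded $b'\in L_2$ changes $Y_n$ by at most $\|b-b'\|T_n(1)^{1/2}$. After this replacement, Hoeffding's inequality bounds $P(|Y_n|>\varepsilon)$ by $2\exp(-c\varepsilon^2h^{-d})$, and $h^{-d}/v\to\infty$.

By Lemma 1, $mI_n-x_0-D_{\kappa^2}(1)$ is therefore negligible. The statements on $I_n$ and $J_n^{PI}$ follow from Propositions 1 and 3.

*Values below $x_0$.* Since $z$ is arbitrary in Proposition 3(a), we have $T_n(s)\ge(R-\delta)s^{-d}$ on $[s_n,S_0]$ outside a rare event. The function $T_n$ decreases, and $dRs^4/4+Rs^{-d}\ge x_0$. Lemma 1 and Proposition 1 then show that $\{mJ_n^{CV}<x_0-\varepsilon\}$ is rare.

*Upper bound.* Fix $z\in(0,\sqrt\beta)$ and $w>1$. Apply Proposition 3(a), with small $\delta$, to $\kappa^2$, to $\gamma$, and to $\lambda=\gamma-\gamma(w\,\cdot)\ge0$. Note that $\int\lambda\,d\ell=(1-w^{-d})R/\beta$. The following statements hold outside an event of probability $e^{-(z-o(1))v}$.

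By (3), (4) and Proposition 1, $\hat s\in[a,S_0]$ for some $a=a(z)>0$. We also have the identity
$$s^d\{\mathcal C(ws;\mu_n)-\mathcal C(s;\mu_n)\}=\frac{dR}4(w^4-1)s^{d+4}-R(1-w^{-d})+D_\lambda(s).$$
By Lemma 1 and the minimality of $\hat s$, the left side is at least $-o(1)$ at $s=\hat s$, and at most $o(1)$ at $s=\hat s/w$. Use the upper bound on $D_\lambda$ in the first case and the lower bound in the second. Taking $w$ close to $1$ and then $\delta$ small, we obtain, for any given $\varepsilon>0$,
$$\sigma(z)-\varepsilon\le\hat s\le1+\varepsilon,\qquad mJ_n^{CV}\le\frac{dR}4\hat s^4+R(1+z^2)\hat s^{-d}+\varepsilon .$$
The right side decreases in $\hat s\in(0,1]$. Hence $P(mJ_n^{CV}>x)\le e^{-(z-o(1))v}$ for every $x>\Xi(z)$. With the bound below $x_0$, this gives the upper bound for closed sets.

*Lower bound.* Let $0<z<z'<\sqrt\beta$, and condition on the event $F_n$ of Proposition 3(b). The exceptional event of the upper bound for $z'$ has probability $o(P(F_n))$, and so does every rare event. So, with conditional probability tending to one, $\hat s$ stays in a compact subset of $(0,\infty)$ and $Y_n$ is arbitrarily small.

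The functions $T_n(s)$ and $\int\gamma(sr)\mu_n(dr)$ are monotone in $s$, so their convergence in Proposition 3(b) is locally uniform. Thus, in conditional probability and locally uniformly,
$$\mathcal C(s;\mu_n)\to\frac{dR}4s^4+R\Big(1-\frac{z^2}\beta\Big)s^{-d},\qquad\mathcal E(s;\mu_n,Y_n)\to\frac{dR}4s^4+R(1+z^2)s^{-d}.$$
The first limit has the unique minimizer $\sigma(z)$. By Lemma 1, $\hat s\to\sigma(z)$ and $mJ_n^{CV}\to\Xi(z)$ in conditional probability. This proves the lower bound at $\Xi(z)$. Letting $z\downarrow0$ gives it at $x_0$. $\square$
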